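# The Price of Hierarchy and the Value of Overlap in Fuzzy ART Categorization

Claude

*Autonomous unpublished manuscript*

**Abstract—** General and specific categories can be arranged in a hierarchy, or they can be allowed to cut across each other, as in the tunable fuzzy ART network of Lavoie, Crespo, and Savaria. We determine the worst-case cost of the first choice up to logarithmic factors. Categories are hyperrectangles in $M$ dimensions, measured by the sum of their sides. If a hierarchy uses no more categories than the optimum at each of $L\ge2$ vigilance levels, then at some level it may have to exceed the allowed size by a factor of $M^{1-1/L}$, up to powers of $\log M$. A factor $O(M^{1-1/L})$ always suffices. For two levels the exact order is $\sqrt{M/\log M}$. Allowing $\lambda$ times more categories only replaces $M$ by $M/\log(2\lambda)$ in the general bounds. A constant size factor can therefore require exponentially more categories at one of the levels. Forbidding overlaps within a single level has an exponential cost as well. The unmodified tunable network, given a suitable order of presentation, learns the data sets of the general lower bound in one trial per level.

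**Index Terms—** Adaptive resonance theory (ART), category overlap, hierarchical clustering, multiple categorization, price of hierarchy, vigilance.

## I. INTRODUCTION

WHETHER anything is lost by requiring specific categories to fit inside general ones is the question studied here. As an illustration, consider garden flowers. When only narrow categories are permitted, the most economical sorting may be by variety. When broad categories are permitted, it may be by color. Since each variety comes in several colors, neither sorting refines the other. A hierarchy must compromise, and one would like to know how bad the best compromise can be.

Both ways of organizing categories have been developed within adaptive resonance theory (ART). Fuzzy ART [1] represents a category by a hyperrectangle whose size is limited by a vigilance parameter. Hierarchical models link several modules by part/whole relations [2]–[4]; a survey is given in [5]. Lavoie *et al.* [6] instead made the choice function tunable, so that one network holds categorizations for many vigilance levels with no relation imposed between them. They called this *multiple categorization* and proved that learning stabilizes. They also argued that overlaps between hyperrectangles, which the fuzzy min-max network removes [7], can be useful. They did not quantify either advantage.

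Results for other measures of size suggest that the advantage over a hierarchy should be small. For radius and diameter in any metric space, a single hierarchy is within a constant factor of the optimum at every level [8]–[10]. Arutyunova and Röglin showed that this *price of hierarchy* is exactly $3+2\sqrt2$ [11]; the upper bound for radius was found independently by Bock [12]. In source coding, the related loss of successive refinement [13] is at most half a bit per sample for memoryless sources under squared error [14]. The fuzzy ART size lies between the $\ell_\infty$ diameter and $M$ times that diameter, so these results bound its price by $O(M)$. We know of no earlier lower bound that grows with $M$. Covering by disjoint rectangles has been studied in the plane as an algorithmic problem [15].

In this paper, it is shown that the price for hyperrectangles is polynomial in $M$. The exponent is exactly $1-1/L$ for analog inputs and $L$ levels, and $1/2$ for binary inputs and any $L\ge2$. The exponents do not change if the hierarchy may use polynomially more categories than necessary. A second result shows that nonoverlapping hyperrectangles are, in the worst case, little better than the cells of a uniform grid. The lower bounds concern the representations themselves, so they apply to every learning rule, including rules that see all the data in advance.

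Definitions are given in the next section. Hierarchies are treated in Section III and overlaps in Section IV. Section V shows that the advantages can be obtained by learning. The longer proofs are in the appendixes.

## II. CATEGORIES, LEVELS, AND HIERARCHIES

Logarithms are to base two, and $\#C$ is the number of elements of a set $C$. The inputs form a finite set $X\subset[0,1]^M$. The *hull* of $C$ is the smallest axis-parallel hyperrectangle containing it. The *size* of $C$ is the sum of the sides of its hull:

$$|C|=\sum_{i=1}^M\Big(\max_{\mathbf a\in C}a_i-\min_{\mathbf a\in C}a_i\Big).\tag{1}$$

If $C$ and $C'$ intersect, then $|C\cup C'|\le|C|+|C'|$.

### A. The Tunable Network

We assume complement coding and fast learning, and we refer to a vigilance $\rho$ by its *level* $s=M(1-\rho)$. A committed category $j$ is a hyperrectangle $R_j$. Let $d_j$ be its city-block distance from the current input. We use the choice function [6, eq. (14)] with desired size $s$:

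$$T_j=(M-d_j)^2-(|R_j|+d_j-s)^2.\tag{2}$$

Category $j$ passes the vigilance test if

$$|R_j|+d_j\le s.\tag{3}$$

An uncommitted category always passes and has choice value $-s^2$. The passing category with the largest choice value is selected. It expands just enough to contain the input or, if uncommitted, becomes that single point. A state is an *equilibrium* if no input changes it at any of the levels in use.

### B. Stretch and Overhead

Let $N(s)$ be the least number of sets of size at most $s$ that cover $X$. A cover used at level $s$ has *stretch* $c\ge1$ if all its members have size at most $cs$. It has *overhead* $\lambda\ge1$ if it has at most $\lambda N(s)$ members.

A *hierarchy* on a set of levels $\Sigma\subseteq(0,M]$ consists of partitions $\mathcal P_s$ of $X$, $s\in\Sigma$, such that $\mathcal P_s$ refines $\mathcal P_{s'}$ whenever $s<s'$. It has stretch $c$ and overhead $\lambda$ if every $\mathcal P_s$ does. The hulls of its categories are free to overlap. Any self-consistent stack of fuzzy ART modules that receive the same inputs defines a hierarchy once its weights have stabilized.

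Multiple categorization can represent the optimum at all levels at once.

*Lemma 1 (Optimal Recall):* For every $X$ and finite $\Sigma$, the tunable network has an equilibrium in which the categories recalled at each level have stretch one and overhead one.

*Proof:* For each $s\in\Sigma$, store the hulls of an optimal cover, enlarged to size exactly $s$. By (2), $T_j\le M^2$, with equality exactly when $d_j=0$ and $|R_j|=s$. Every input has such a category. It passes (3) and is not changed by learning. ■

Lower bounds for hierarchies also apply to any representation without partial overlaps.

*Lemma 2 (No Partial Overlaps):* Suppose that any two members of a finite family of hyperrectangles are nested or disjoint. If the family contains a cover with stretch $c$ and overhead $\lambda$ for each $s\in\Sigma$, then there is a hierarchy with stretch $c$ and overhead $\lambda$.

*Proof:* At level $s$, assign each input to the largest hyperrectangle containing it among the covers of levels at most $s$. The resulting partitions are nested and have stretch $c$. The hyperrectangles used at level $s$ are pairwise disjoint, and each contains a member of the cover for $s$. Hence there are at most $\lambda N(s)$ of them. ■

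## III. THE PRICE OF HIERARCHY

### A. The Main Result

Let $H_L(M,\lambda)$ be the infimum of the $c\ge1$ such that every $X\subset[0,1]^M$ and every set of at most $L$ levels admit a hierarchy with stretch $c$ and overhead $\lambda$. The case $L=\infty$ means $\Sigma=(0,M]$, with $1/L=0$. Define $H_L^{\rm bin}(M,\lambda)$ in the same way for $X\subseteq\{0,1\}^M$. The overhead enters the bounds through one quantity,

$$D=\frac{M}{\log(2\lambda)}.\tag{4}$$

Throughout, $\gamma>0$ is a sufficiently small absolute constant.

*Theorem 1 (Price of Hierarchy):* Assume $\lambda\ge1$, $D\ge2$, and $2\le L\le\infty$, and let $\ell=\min(L,\log D)$. Then

$$\gamma\left(\frac{D}{(\ell\log D)^2}\right)^{1-1/L}\le H_L(M,\lambda)\le64\,D^{1-1/L}\tag{5}$$

and

$$\gamma\,\frac{\sqrt D}{\log D}\le H_L^{\rm bin}(M,\lambda)\le\sqrt{2D}.\tag{6}$$

The lower bounds hold even for hierarchies on a subset of $X$ containing a fraction $1/\lambda$ of the inputs.

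The setting of [11] corresponds to $L=\infty$ and $\lambda=1$. There the price lies between $\gamma M/\log^4M$ and $64M$. At the other extreme, fixing $D$ large enough in (6) gives the following.

*Corollary 1:* For every $c\ge1$ there is an $\eta>0$ such that, for all large $M$, some set of binary inputs and some pair of levels admit no hierarchy with stretch $c$ and overhead $2^{\eta M}$.

### B. Building a Hierarchy

The analog upper bound follows the scheme of Lin *et al.* [10], in which categories are merged at geometrically increasing scales. The merging step below converts extra categories into smaller size.

*Lemma 3 (Merging):* Assume $D\ge1$. Let $\mathcal P$ partition $X$ into sets of size at most $b$, where $b>0$, and let $N$ sets of size at most $s$ cover $X$. Then the members of $\mathcal P$ can be merged into at most $\lambda N$ sets of size at most $s+16Db$.

*Proof:* Put $k=1+\lfloor\frac12\log\lambda\rfloor$. Then $\log(2\lambda)\le3k$, so $\lceil M/k\rceil\le4D$. Divide the coordinates into $k$ blocks of at most $\lceil M/k\rceil$ each.

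For $C\in\mathcal P$, let $m_j$ be the sum of its sides in block $j$. Call $(z_1,\dots,z_k)$ its *type*, where $z_j=\max(0,\lceil km_j/b\rceil-1)$. Every side of $C$ in block $j$ is at most $(z_j+1)b/k$. Also $\sum_jz_j\le k-1$, so there are at most $\binom{2k-1}{k}\le4^{k-1}\le\lambda$ types.

Assign each $C$ to a covering set that it meets, and merge the members with the same covering set and the same type. In a coordinate of block $j$, a merged set extends beyond the hull of its covering set by at most $(z_j+1)b/k$ at each end. Its size is thus at most

$$s+2\lceil M/k\rceil\sum_j(z_j+1)\frac bk\le s+16Db.\qquad■$$

*Proof of the Upper Bounds in Theorem 1:* Let $Q=32D$ and $x_j=\theta Q^j$ for $j\in\mathbb Z$, with $\theta>0$ chosen below. As long as $x_j$ is less than the smallest distance between inputs, let $\mathcal Q_j$ consist of singletons. For larger $j$, obtain $\mathcal Q_j$ from $\mathcal Q_{j-1}$ by Lemma 3, using an optimal cover at level $x_j$. Then $\#\mathcal Q_j\le\lambda N(x_j)$. By induction, the members of $\mathcal Q_j$ have size at most $x_j+16D\cdot2x_{j-1}=2x_j$.

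Use $\mathcal Q_j$ for all levels $s\in(x_{j-1},x_j]$. Since $N(x_j)\le N(s)$, the overhead is $\lambda$. The stretch is at most $2x_j/s\le2Q$, which settles $L=\infty$.

For finite $L$, the numbers $\log_Qs$ modulo one, $s\in\Sigma$, leave free an open arc of length $1/L$. Let $\log_Q\theta$ be the start of this arc. Every level in $(x_{j-1},x_j]$ is then at least $Q^{1/L}x_{j-1}$, and the stretch is at most $2Q^{1-1/L}\le64D^{1-1/L}$.

For binary inputs, let $b=1+\lfloor\log\lambda\rfloor$. A set of size less than $b$ holds at most $\lambda$ inputs, so singletons serve for $s<b$. Use an optimal partition at level $\sqrt{Mb}$ for $b\le s\le\sqrt{Mb}$, and $\{X\}$ for larger $s$. The stretch is at most $\sqrt{M/b}\le\sqrt{2D}$. ■

### C. Data That Defeat Every Hierarchy

In the data used for the lower bound, the inputs fall into families. The natural categories of the first $L-1$ levels are nested within each family, and those of the last level cut across families. A hierarchy must at some level pass from one arrangement to the other. At the first level it cannot join families, because they are too far apart. At a later level it cannot join many large categories from different families, because they extend in different coordinates. The next lemma, whose proof is given in Appendix B, makes this precise.

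*Lemma 4 (Hard Data):* Let $L\ge2$, $q\ge3^L$, and $w\ge1$ be integers, and set

$$p=16L\lceil\log q\rceil,\qquad h=2wp,\qquad n=2^w.\tag{7}$$

If $M\ge2hq$, there are a set $X\subset[0,1]^M$, with $K=\#X$, and levels $s_1<\dots<s_L<M$ having two properties.

1) For each $l$, $X$ is partitioned into at most $K/n^l$ *groups* of size exactly $s_l$. The hull of a group contains no input outside that group.

2) Let $\mathcal P_1,\dots,\mathcal P_L$ be partitions of $X'\subseteq X$, each refining the next. Suppose that $\#\mathcal P_l\le\lambda K/n^l$ and that the members of $\mathcal P_l$ have size at most $s_l\,q^{1-1/L}/144$. Then
$$\#X'<\lambda K\,q(2p)^L/n.\tag{8}$$

If $L=2$ and $q$ is a perfect square, $X$ can be taken binary.

*Proof of the Lower Bounds in Theorem 1:* Let $q=\lfloor2^{-11}D/(\ell\log D)^2\rfloor$. If $q<9$, the left side of (5) is below one and there is nothing to prove. Otherwise apply Lemma 4 with $L'=\min(L,\lfloor\log_3q\rfloor)$ levels and

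$$w=\big\lceil\log\big(\lambda^2q(2p)^{L'}\big)\big\rceil.$$

Since $L'\le\ell\le\log D$, we have $p\le32\ell\log D$ and $\log(2p)\le8\log D$. Therefore

$$w\le2\log(2\lambda)+9\ell\log D\le11\,\ell\log D\,\log(2\lambda).$$

It follows that $2hq=4wpq\le1408\,q(\ell\log D)^2\log(2\lambda)\le M$, as the lemma requires.

By property 1), $N(s_l)\le K/n^l$. The right side of (8) is at most $K/\lambda$. Hence a hierarchy with overhead $\lambda$ on at least $K/\lambda$ inputs has stretch above $q^{1-1/L'}/144$. Either $L'=L$ or $q^{1/L'}<9$. In both cases this stretch is at least $q^{1-1/L}/1296$, which proves (5).

For (6), take two levels and $q=r^2$, where $r=\lfloor\sqrt{2^{-13}D}/\log D\rfloor$. If $r<3$ the bound is trivial. Otherwise the same calculation gives a stretch above $r/144$. ■

### D. The Exact Order for Two Levels

The logarithms cannot all be removed from the lower bounds. The following theorem is proved in Appendix C.

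*Theorem 2 (Two Levels):* Both $H_2(M,1)$ and $H_2^{\rm bin}(M,1)$ are $\Theta(\sqrt{M/\log M})$.

## IV. THE PRICE OF REMOVING OVERLAPS

By Lemma 2 and Theorem 1, partial overlaps are needed when several levels coexist. They are in fact needed at a single level. Let $V(M,\lambda)$ be the infimum of the $c\ge1$ such that, at every level, every $X\subset[0,1]^M$ has a cover by pairwise disjoint hyperrectangles with stretch $c$ and overhead $\lambda$.

*Theorem 3 (Price of Disjointness):* If $\lambda\ge2$ and $D\ge2$, then

$$\gamma\,\frac{D}{\log^2D}\le V(M,\lambda)\le3D.\tag{9}$$

The lower bound holds for binary inputs, even if each input may lie in as many as $\lambda$ hyperrectangles. For analog inputs it also holds if only the interiors must be disjoint.

*Proof:* For the upper bound we use a shifted grid, as in [16]. Partition space into half-open cubes of side $\mu=3Ds/M$, with a uniformly random shift. A hyperrectangle with sides $b_i$ and size at most $s$ meets on average

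$$\prod_i(1+b_i/\mu)\le e^{M/(3D)}\le\sqrt{2\lambda}\le\lambda$$

cubes. For some shift, therefore, at most $\lambda N(s)$ cubes meet $X$. The hulls of the inputs in these cubes are disjoint and have size at most $M\mu=3Ds$. The lower bounds are proved in Appendix D. ■

As in Corollary 1, any constant stretch can require an overhead exponential in $M$. Moreover, no rule for contracting or splitting hyperrectangles improves the worst-case stretch of the grid by more than a factor $O(\log^2D)$.

## V. LEARNING

### A. The Tunable Network

Lemma 1 says that a good equilibrium exists. For the data of Lemma 4, the network can also reach a good one.

*Lemma 5 (Learning Group by Group):*

1) Suppose that $X$ is partitioned into groups of size at most $s<M$ and is presented group by group at level $s$. Then at most one category is committed per group.

2) Starting from an empty network, present the data of Lemma 4 group by group, with one trial at each of the levels $s_L,\dots,s_1$ in this order. The resulting state is an equilibrium. At every level, each input recalls the hull of its group.

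*Proof:* A category committed during the presentation of a group contains only inputs of that group until the group ends. For each later input of the group it therefore satisfies $0\le|R_j|+d_j\le s$. It passes (3), and (2) gives $T_j>-s^2$, so no second category is committed. This proves 1).

In 2), assume inductively that the existing categories are the hulls of the groups already presented. Each either has size above the current level $s$, or has size exactly $s$ and contains no input of the current group. All of them fail (3) for this group. One new category is thus committed, and it grows to the hull of the group. Equilibrium and recall follow as in Lemma 1. ■

Property 2) of Lemma 4 compares a hierarchy with the numbers $K/n^l$, which bound the numbers of groups. The lower bounds of Theorem 1 therefore remain true when overhead is measured against the categorizations that the network of [6] actually learns in this order. At a single level, part 1) of Lemma 5 gives, for every $X$, an order in which the network commits only $N(s)$ categories. Nothing is claimed here for other orders.

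### B. Arbitrary Orders

A different commitment rule gives a guarantee for every order. It is a direct application of a theorem of Alon *et al.* [17]. Given in advance $u$ elements and $m$ subsets, their deterministic algorithm covers elements as they arrive, never discards a subset, and uses $O(\log u\log m)$ times the least number of subsets covering the arrivals.

Fix a level $s$ and $0<\varepsilon\le1$, and divide each axis into $g=\lceil2M/(\varepsilon s)\rceil$ equal intervals. Take the $g^M$ cells as elements. Take as subsets the grid hyperrectangles of size at most $(1+\varepsilon)s$, of which there are at most $g^{2M}$. Rounding a hyperrectangle outward to the grid adds at most $\varepsilon s$ to its size. Running the algorithm separately at each level thus gives stretch $1+\varepsilon$ and overhead $O(M^2\log^2g)$, although its running time can be exponential.

For binary inputs, $s\ge1$, and fixed $\varepsilon$, this overhead is polynomial in $M$. By Corollary 1 and Theorem 3, neither a hierarchy nor a disjoint cover can match this guarantee, even when computed offline.

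## VI. CONCLUSION

The worst-case cost of nesting hyperrectangular categories has been determined, up to logarithmic factors, as a function of the dimension, the number of vigilance levels, and the number of extra categories. The corresponding cost of disjointness has been determined for overhead at least two. Either restriction can force categories that are polynomially larger or exponentially more numerous at some level. Multiple categorization is subject to neither.

The examples are constructed for the purpose and the constants are large, so the results do not predict the loss on a given data set. The exact powers of the logarithms remain open outside the case of Theorem 2.

## APPENDIX A

Two standard existence arguments are recorded with the constants that we need. The first is the random construction of list-recoverable codes (see [18]). The second is the greedy construction of Gilbert [19].

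A *word* of an $h\times q$ array is a set of $h$ cells, one from each row.

*Lemma A.1:* Let $q\ge2$, $k\ge1$, and $h\ge2k$ be integers. There are $2^k$ distinct words such that, for every set $U$ of at most $kq/3$ cells, fewer than $hq/k$ of them have $2k$ or more cells in $U$.

*Proof:* Fix $U$. For a uniformly random word, the number $Z$ of its cells in $U$ is a sum of independent indicators, with mean at most $k/3$. Thus $\mathbb E\,3^Z\le e^{2k/3}<2^k$, and $\Pr(Z\ge2k)<(2/9)^k<4^{-k}$.

Draw $2^k$ words without replacement, and let $t=\lceil hq/k\rceil$. The probability that some $t$ of them all have $Z\ge2k$ is less than $(2^k4^{-k})^t\le2^{-hq}$. There are at most $2^{hq}$ sets $U$, so some draw works for all of them. ■

*Lemma A.2:* There are at least $e^{S/8}/2$ binary vectors of length $S$, any two of which differ in more than $S/4$ and fewer than $3S/4$ positions.

*Proof:* Choose the vectors greedily. By Hoeffding's inequality, each choice excludes a fraction at most $2e^{-S/8}$ of all vectors. ■

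## APPENDIX B

We prove Lemma 4. Let $r=q^{1/L}\ge3$. The data are built from three ingredients.

First, apply Lemma A.1 to a $2w\times p$ array with $k=w$, and number its cells $1,\dots,h$. This gives a collection $\mathcal Y$ of $n$ subsets of $\{1,\dots,h\}$. Any $2p$ of them have a union of more than $wp/3=h/6$ elements and an intersection of at most $2w\le h/24$ elements. Say that sets *disagree* on an element that belongs to some but not all of them. Then:

**(I)** Any $2p$ members of $\mathcal Y$ disagree on more than $h/8$ elements.

Second, apply Lemma A.1 to an $h\times q$ array with $k=h/16$. This gives a collection $\mathcal E$ of $2^{h/16}$ words such that:

**(II)** If $\#U\le hq/48$, then fewer than $16q$ words of $\mathcal E$ have $h/8$ or more cells in $U$.

Third, since $2^{h/16}\le e^{h/8}/2$, Lemma A.2 provides a binary vector $\mathbf t_E$ of length $h$ for each $E\in\mathcal E$. These vectors and their complements $\mathbf t_E^c$ are called *tags*. Any two tags differ in more than $h/4$ positions.

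For $E\in\mathcal E$ and $y\in\mathcal Y$, let $\chi(E,y)\in\{0,1\}^{hq}$ indicate the cells of $E$ whose rows belong to $y$. The inputs are

$$\Big(r^{L-1}\mathbf t,\ \ \sum_{j=1}^{L-1}r^{j-1}\chi(E,y_j)\Big)\tag{10}$$

for all $E\in\mathcal E$, $\mathbf t\in\{\mathbf t_E,\mathbf t_E^c\}$, and $y_1,\dots,y_{L-1}\in\mathcal Y$. The inputs with a given tag form a *family*.

We work in the units of (10). Dividing all inputs and levels by $r^{L-1}$ and appending zero coordinates places the data in $[0,1]^M$ without affecting stretch or overhead. If $L=2$ and $r$ is an integer, one can instead replace $r\mathbf t$ by $r$ copies of $\mathbf t$. This preserves all sizes and gives binary data in $hr+hq\le2hq$ coordinates. In both cases the largest level defined below is less than $M$.

Call the entry of $\chi(E,y_j)$ at a cell the $j$th *digit* of the input at that cell. Since $r\ge3$,

$$1+r+\dots+r^{j-2}<r^{j-1}/2.\tag{11}$$

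The highest digit in which two inputs differ at a cell therefore determines which coordinate is larger. If they differ in digit $j$, their coordinates differ by at least $r^{j-1}/2$. In particular, the inputs (10) are distinct, and $K=2\cdot2^{h/16}n^{L-1}$.

*Proof of Property 1):* For $l<L$, form a group by fixing the family and $y_{l+1},\dots,y_{L-1}$. There are $K/n^l$ groups. If the members of $\mathcal Y$ disagree on $v$ elements, each group has size

$$s_l=v(1+r+\dots+r^{l-1}).$$

An input outside the group has another tag, or differs from the whole group in some digit above $l$. By (11), it lies outside the hull.

For $l=L$, form a group by fixing the second part of (10). Its hull contains no other input. A group contains the complement of each of its tags, so its size is exactly $s_L=hr^{L-1}$. Each $\chi(E,y_j)$ takes at most $nq^{2w}$ values, so there are at most $(nq^{2w})^{L-1}$ groups. This is at most $K/n^L$, because $L\le\log q$ gives

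$$\log\big(n^Lq^{2w(L-1)}\big)\le2wL\log q\le h/16.\qquad■$$

Note that $s_l\le\frac32hr^{l-1}$ for every $l$. Under the hypothesis of property 2), every $C\in\mathcal P_l$ therefore satisfies

$$|C|\le\frac{q}{144r}\cdot\frac32hr^{l-1}=\frac{hq\,r^{l-2}}{96}.\tag{12}$$

Call a nonempty subset of a family a *piece*. For $1\le l\le L$, a piece is *$l$-wide* if some $y_j$ with $l\le j\le L-1$ takes at least $2p$ values on it. No piece is $L$-wide. By convention, every piece is $0$-wide. Counting the possible values of $y_1,\dots,y_{L-1}$ shows that a piece which is not $l$-wide has at most

$$n^{l-1}(2p)^{L-l}\tag{13}$$

inputs.

*Lemma B.1:* A set $C\subseteq X$ satisfying (12) contains $(l-1)$-wide pieces from fewer than $32q$ families.

*Proof:* For $l=1$, (12) reads $|C|\le hr^{L-1}/96$. Different families are more than $hr^{L-1}/4$ apart, so $C$ meets only one family.

For $l\ge2$, let $U$ be the set of cells at which the side of $C$ is at least $r^{l-2}/2$. By (12), $\#U\le hq/48$. Suppose that $C$ contains an $(l-1)$-wide piece of a family with word $E$. By (I), some digit $j\ge l-1$ varies within this piece at more than $h/8$ cells of $E$. By (11), all these cells belong to $U$. By (II), fewer than $16q$ words $E$ are possible, and each word has two families. ■

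*Proof of Property 2):* For an input in $X'$, let $Z_l$ be the intersection of its family with its category in $\mathcal P_l$. Since the partitions are nested, $Z_1\subseteq\dots\subseteq Z_L$.

Let $l\ge1$ be the least index for which $Z_l$ is not $l$-wide. Such an index exists because no piece is $L$-wide. The piece $Z_l$ is $(l-1)$-wide, by convention if $l=1$, and otherwise because it contains $Z_{l-1}$.

Thus every input of $X'$ lies, for some $l$, in an intersection of a family with a member of $\mathcal P_l$ that is $(l-1)$-wide but not $l$-wide. By Lemma B.1, each member of $\mathcal P_l$ has fewer than $32q$ such intersections. Using (13),

$$\#X'\le\sum_{l=1}^L\frac{\lambda K}{n^l}\cdot32q\cdot n^{l-1}(2p)^{L-l}<\frac{64\lambda Kq(2p)^{L-1}}{n}.$$

Since $2p\ge64$, this proves (8). ■

## APPENDIX C

We prove Theorem 2, assuming that $M$ is large.

*Lower Bound:* Let $m=\lfloor M/2\rfloor$, $h=1+\lceil\log m\rceil$, and $S=\lceil\sqrt{mh}\rceil$. Then $h<S\le m$ and $m^h\le e^{S/8}/2$. By Lemma A.2, the $h$-element subsets $E$ of $\{1,\dots,m\}$ can be given binary tags $\mathbf t_E$ of length $S$, at mutual distances above $S/4$.

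The inputs are $(\mathbf t_E,\mathbf e_i)$ for $i\in E$, padded with zeros, where $\mathbf e_i$ is the $i$th unit vector of length $m$. In the illustration of Section I, $E$ is a variety and $i$ is one of its colors. Sorting by variety gives $N(h)\le\binom mh$, and sorting by color gives $N(S)\le m$.

Consider a hierarchy on $\{h,S\}$ with overhead one and stretch $c\le S/(4h)$. No category at level $h$ contains two tags, so these categories are exactly the varieties. Some category at level $S$ then contains a fraction at least $1/m$ of the varieties. Let $U$ be the union of their sets $E$. We have $(\#U/m)^h\ge1/m$, and hence $\#U\ge m/2$. Every color coordinate in $U$ varies within this category, so $cS\ge m/2$.

Every hierarchy with overhead one thus has stretch at least $\min\{S/(4h),m/(2S)\}=\Omega(\sqrt{M/\log M})$.

*Upper Bound:* Let the levels be $s_1<s_2$, with optimal partitions $\mathcal P$ and $\mathcal O$, respectively. If $s_2/s_1\le\sqrt{M/\log M}$, use $\mathcal O$ at both levels.

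Otherwise use $\mathcal P$ at level $s_1$. Join two members of $\mathcal O$ by an edge if some member of $\mathcal P$ meets both. The inputs of a connected component form a union of members of $\mathcal P$, so the components can be treated separately. Let $t=\lceil M^{1/4}\rceil$, and consider a component with $v$ vertices.

If $v<t$, merge it into one category, whose size is at most $2ts_2$.

If $v\ge t$, a walk around a spanning tree covers it with fewer than $2v$ visits. Cut the walk into at most $\lceil v/(2t)\rceil\le v/t$ segments of at most $4t$ visits. The union of the members of $\mathcal O$ on a segment has size at most $4t(s_1+s_2)\le8ts_2$. Lemma 3, with overhead $t$, now merges the members of $\mathcal P$ in the component into at most $v$ categories of size at most $8ts_2+16Ms_1/\log(2t)$.

At most $\#\mathcal O$ categories are used in all. The stretch is at most $8t+64\sqrt{M/\log M}$. ■

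## APPENDIX D

We prove the lower bounds in Theorem 3. Let $q=\lfloor D/(72\log^2D)\rfloor$. We may assume $q\ge32$, since otherwise the bound is below one. Set

$$u=\lceil\log(11q\lambda)\rceil,\quad p=3\lceil\log q\rceil,\quad k=up,\quad h=4k.$$

Since $u\le3\log q\,\log(2\lambda)$ and $p\le6\log q$, we have $hq\le M$.

Take the $2^k$ words given by Lemma A.1 for an $h\times q$ array. Identify a set of cells with its indicator vector, padded with zeros. The inputs are all subsets of these words. The subsets of one word form a set of size $h$, so $N(h)\le2^k$.

Suppose that at most $\lambda2^k$ hyperrectangles of size at most $hq/24$ cover $X$, and that no input lies in more than $\lambda$ of them. Discard those that miss $X$. The sets of cells lying in a remaining hyperrectangle $R$ are exactly the sets $W$ with $A_R\subseteq W\subseteq B_R$, for some $A_R$ and $B_R$.

The set $A_R$ is contained in an input, so it is itself an input and has at most $h$ cells. Hence

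$$\#B_R\le h+hq/24\le hq/12=kq/3.$$

By Lemma A.1, fewer than $4q$ words have $h/2$ or more cells in $B_R$.

Count the $2^{k+h}$ pairs $(E,W)$ in which $E$ is one of the words and $W\subseteq E$. For a given $E$, at most $2^{\#(E\cap B_R)-\#A_R}$ of its subsets lie in $R$. Thus $R$ accounts for at most

$$2^{-\#A_R}\big(4q\,2^h+2^{k+h/2}\big)\le5q\,2^{h-\#A_R}$$

pairs, and consequently

$$\sum_R2^{-\#A_R}\ge\frac{2^k}{5q}.\tag{14}$$

The number of sets of at most $u$ cells is at most

$$(ehq/u)^u=(4epq)^u\le2^{u(p-1)}=2^{k-u},$$

where $4epq\le2^{p-1}$ holds because $q\ge32$. Each such set equals $A_R$ for at most $\lambda$ hyperrectangles, since $A_R$ is an input lying in $R$. The terms of (14) with $\#A_R\le u$ therefore total at most $\lambda2^{k-u}$. The other terms total at most $\lambda2^k2^{-u}$. Hence $2^u\le10q\lambda$, contrary to the choice of $u$. The stretch must exceed $q/24$.

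Finally, suppose that only the interiors must be disjoint. Let $J=\lceil4M\lambda2^k\rceil$. Replace each input $\mathbf a$ by the points $(\mathbf a+z\mathbf 1)/2$, where $z=j/(JM)$ and $j=0,\dots,J$. The new data satisfy $N((h+1)/2)\le2^k$.

A cover with overhead $\lambda$ has at most $2M\lambda2^k$ bounding hyperplanes, and each contains inputs for at most two values of $z$. For some $z$, therefore, no input lies on a boundary, so each input with this $z$ lies in exactly one hyperrectangle. These inputs form a half-scale copy of the binary data. By the preceding argument, some hyperrectangle has size above $hq/48$, and the stretch exceeds $q/48$. ■

## REFERENCES

[1] G. A. Carpenter, S. Grossberg, and D. B. Rosen, "Fuzzy ART: Fast stable learning and categorization of analog patterns by an adaptive resonance system," *Neural Networks*, vol. 4, no. 6, pp. 759–771, 1991.

[2] G. Bartfai, "Hierarchical clustering with ART neural networks," in *Proc. IEEE Int. Conf. Neural Networks*, 1994.

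[3] G. Bartfai and R. White, "Adaptive resonance theory-based modular networks for incremental learning of hierarchical clusterings," *Connection Sci.*, vol. 9, no. 1, pp. 87–112, 1997.

[4] N. M. Melton, L. E. Brito da Silva, S. Petrenko, and D. C. Wunsch II, "Deep ARTMAP: Generalized hierarchical learning with adaptive resonance theory," arXiv:2503.07641, 2025.

[5] L. E. Brito da Silva, I. Elnabarawy, and D. C. Wunsch II, "A survey of adaptive resonance theory neural network models for engineering applications," *Neural Networks*, vol. 120, 2019.

[6] P. Lavoie, J.-F. Crespo, and Y. Savaria, "Generalization, discrimination, and multiple categorization using adaptive resonance theory," *IEEE Trans. Neural Networks*, vol. 10, no. 4, 1999.

[7] P. K. Simpson, "Fuzzy min-max neural networks—Part 2: Clustering," *IEEE Trans. Fuzzy Syst.*, vol. 1, no. 1, 1993.

[8] M. Charikar, C. Chekuri, T. Feder, and R. Motwani, "Incremental clustering and dynamic information retrieval," *SIAM J. Comput.*, vol. 33, no. 6, 2004.

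[9] S. Dasgupta and P. M. Long, "Performance guarantees for hierarchical clustering," *J. Comput. Syst. Sci.*, vol. 70, no. 4, 2005.

[10] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson, "A general approach for incremental approximation and hierarchical clustering," *SIAM J. Comput.*, vol. 39, no. 8, 2010.

[11] A. Arutyunova and H. Röglin, "The price of hierarchical clustering," *Algorithmica*, vol. 87, no. 10, pp. 1420–1452, 2025.

[12] F. Bock, "Hierarchy cost of hierarchical clusterings," *J. Combin. Optim.*, vol. 44, 2022.

[13] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inform. Theory*, vol. 37, no. 2, 1991.

[14] L. Lastras and T. Berger, "All sources are nearly successively refinable," *IEEE Trans. Inform. Theory*, vol. 47, no. 3, 2001.

[15] H.-K. Ahn, S. W. Bae, E. D. Demaine, M. L. Demaine, S.-S. Kim, M. Korman, I. Reinbacher, and W. Son, "Covering points by disjoint boxes with outliers," arXiv:0910.1643, 2009.

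[16] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, no. 1, 1985.

[17] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor, "The online set cover problem," *SIAM J. Comput.*, vol. 39, no. 2, pp. 361–370, 2009.

[18] S. P. Vadhan, "Pseudorandomness," *Found. Trends Theor. Comput. Sci.*, vol. 7, nos. 1–3, 2012.

[19] E. N. Gilbert, "A comparison of signalling alphabets," *Bell Syst. Tech. J.*, vol. 31, no. 3, 1952.
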